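# Shift-Share Research Designs with Latent Shock Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borusyak, Hull, and Jaravel (2022) prove that shift-share instrumental variable regressions are consistent when shocks are quasi-randomly assigned given observed confounders. We allow the confounders to be unobserved. A fixed number of predetermined controls measure their exposure-weighted sums, with noise that is conditionally mean-zero and independent across clusters but need not be small. The usual estimator can then be inconsistent. Under relevance and moment conditions, a leave-out estimator converges at the square root of a Herfindahl index of shock and cluster weights, while shares remain endogenous. With independent shocks, eight moments, a non-degenerate variance, and no dominant shock or cluster, we construct valid confidence intervals. They are asymptotically exact when shock exposure is sufficiently spread across clusters. In a benchmark model with independent centered confounders, independent noise, homoskedastic shocks, and a homogeneous first stage, we determine the minimax estimation error up to constants for every share matrix. This gives a necessary and sufficient condition for uniformly consistent estimation in that model.

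## 1 Introduction

A shift-share instrument weights a common set of shocks by each observation's exposure to them. Borusyak, Hull, and Jaravel (2022; hereafter BHJ) show that the resulting instrumental variable (SSIV) estimator can be consistent even when exposure is endogenous. Their theorem requires many uncorrelated shocks, quasi-randomly assigned given some shock-level confounders. It also requires the researcher to observe those confounders and control for their exposure-weighted sums. Often she has only regional variables that reflect them. Tariffs may favor industries with less educated workers, for example, while the data record each region's college share, which depends on its industry mix and on much else.

BHJ describe inference with general control vectors as an open problem. They consider in particular controls that equal a shift-share sum of unobserved confounders plus noise. Adão, Kolesár, and Morales (2019; hereafter AKM) cover such controls when the noise vanishes asymptotically. This paper treats noise that does not vanish, in the same linear model with a constant effect and a fixed number of predetermined controls.

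We first show that a new assumption and a new estimator are both needed. If the dependence in the noise is unrestricted, the effect is not identified for any share matrix. Even with independent noise, the SSIV estimator can be inconsistent and the coverage of the BHJ and AKM intervals can tend to zero. We therefore assume that the noise is conditionally mean-zero and independent across clusters of observations. Its variance is unknown, and it may be arbitrarily correlated with the residuals of its own cluster. We then establish three results.

The first extends BHJ's consistency theorem. We remove all within-cluster products from the estimating equations, so that each observation's controls are instrumented by those of similarly exposed observations elsewhere. Given relevance and bounded second moments, the error is of the order of the square root of a Herfindahl index of shock and cluster weights. One version of the estimator equals the SSIV estimator when the controls contain no noise. Another allows more shocks than observations.

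The second replaces sufficient conditions by a characterization. It concerns a benchmark model with independent centered confounders, independent noise, homoskedastic shocks, and a homogeneous first stage. For every share matrix and sample size, the minimax error is within constant factors of the value of a convex program in the shares. Dispersed exposure is no longer enough, because observations must also have shocks in common. When $L$ regions are paired, with exposure $\lambda\le 1/4$ to their partner's industry, uniformly consistent estimation is possible if and only if $\lambda L^{1/4}\to\infty$.

The third concerns inference. With independent shocks, eight moments, a non-degenerate variance, and no dominant shock or cluster, we give asymptotically valid confidence intervals. They are asymptotically exact if shock exposure is sufficiently spread across clusters. Shocks and noise may be heteroskedastic, the first stage may be nonlinear, and the share matrix need not have full rank. Together with the non-identification result, this answers BHJ's question for noisy shift-share controls under the stated conditions. It does not cover controls that respond to the shocks.

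Two other approaches address confounded shocks. Borusyak and Hull (2023) recenter the instrument using knowledge of the assignment process. Gao and Xu (2026) allow unknown shock means that are closely aligned with the leading singular vectors of the share matrix. We need neither, but we do need proxies. The use of proxies for confounders follows Miao, Geng, and Tchetgen Tchetgen (2018) and, for confounded instruments, Tien (2023). Schennach and Starck (2025) use neighboring observations as repeated measurements.

Our methods also draw on the leave-out literature. Deleting own-observation products is the jackknife idea of Angrist, Imbens, and Krueger (1999), which is related to the grouped errors-in-variables estimators of Deaton (1985) and Devereux (2007). One of our weighting matrices comes from Kolesár (2013) and Kline, Saggio, and Sølvsten (2020). Our variance estimator adapts ideas from the latter paper, Anatolyev and Sølvsten (2023), and Kolesár, Min, Wang, and Zhang (2026). In those papers the clusters are independent, whereas here they are linked by random shocks with unknown means. The lower bound uses convex duality in the spirit of Donoho (1994).

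Section 2 presents the setting and the negative results. Section 3 establishes consistency, Section 4 gives the necessary and sufficient condition, and Section 5 develops inference. Section 6 concludes. Longer proofs are in the appendix.

## 2 Setting and Motivation

### 2.1 Shift-Share IV with Proxy Controls

For $\ell=1,\dots,L$ we observe an outcome $y_\ell$, a treatment $x_\ell$, and controls $w_\ell\in\mathbb R^K$, stacked in the matrix $W$. We also observe shocks $g_1,\dots,g_N$ and a matrix $S$ of shares $s_{\ell n}\ge0$ with $\sum_ns_{\ell n}\le1$. The model and the instrument are

$$y=\beta x+\varepsilon,\qquad z=Sg.$$

Regression weights $e_\ell>0$ sum to one, and $s_n=\sum_\ell e_\ell s_{\ell n}>0$ is the average exposure to shock $n$. We treat shares and weights as non-random. The mean of $\varepsilon_\ell$ may depend on them in any way, so shares may be endogenous.

Limits are taken along a sequence of data-generating processes indexed by $L$, with $K$ and a bound $B$ held fixed. The letter $C$ denotes constants that do not vary along the sequence.

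The controls are proxies for unobserved shock-level confounders $p_n\in\mathbb R^K$:

$$w_\ell=\sum_ns_{\ell n}p_n+u_\ell,\qquad\text{or}\qquad W=SP+U.$$

**Assumption 1** *(Quasi-random shocks given latent confounders).* There are a $\sigma$-field $\mathcal G$, with respect to which $P$, $\varepsilon$, and $W$ are measurable, and a non-random $\mu$ with $\|\mu\|\le B$ such that the following holds. Given $\mathcal G$, the variables $\tilde g_n=g_n-p_n'\mu$ are mean-zero and mutually uncorrelated, with variances at most $B$. The second moments of $\varepsilon_\ell$ and $w_\ell$ are at most $B$.

The restriction on the shock means corresponds to BHJ's Assumption B4′. (We use the numbering of their December 2020 version.) It implies that the instrument, net of the controls, has two components:

$$r\equiv z-W\mu=S\tilde g+\xi,\qquad \xi_\ell=-u_\ell'\mu. \tag{1}$$

The first is the quasi-experimental variation and the second is proxy noise. In BHJ's Propositions 4 and 5 the confounders are controlled for exactly, so that $\xi=0$.

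### 2.2 Two Obstacles

**Proposition 1.**

(a) There is a sequence satisfying Assumption 1, with $\sum_ns_n^2\to0$, a strong first stage, and iid mean-zero noise, along which the SSIV estimator converges to $\beta+1/3$. The coverage of the BHJ and AKM intervals tends to zero.

(b) For every $S$, there are two distributions satisfying Assumption 1 with $\mathbb E[U\mid P]=0$ that generate the same law of the data, one with $\beta=0$ and one with $\beta=1$.

*Proof.* In both parts let the scalars $p_n$ and $\tilde g_n$ be independent standard normal, with $g=p+\tilde g$ and $x=z$.

(a) Let three equally weighted observations be fully exposed to each shock. Set $\varepsilon=Sp$. The controls are a constant and $w=Sp+u$, where the $u_\ell$ are independent standard normal. The population projection of $z_\ell$ on the controls is $w_\ell/2$. By the law of large numbers across shocks, the estimation error converges to

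$$\frac{\operatorname{Cov}[z_\ell-w_\ell/2,\ \varepsilon_\ell]}{\operatorname{Var}[z_\ell-w_\ell/2]}=\frac{1/2}{3/2}.$$

Each squared standard error is $1/N$ times a stochastically bounded ratio of sample averages, so both intervals shrink to the wrong point.

(b) Let $w=S(p+\nu)$, with $\nu$ an independent standard normal vector. If $\beta=1$ and $\varepsilon=S(\nu-2p)$, then $y=S(\tilde g-p+\nu)$. The vector $\tilde g-p+\nu$ is $\mathcal N(0,3I)$. It is uncorrelated with $(g,p+\nu)$ and hence independent of it. The same law of $(y,g,w)$ arises if $\beta=0$ and $\varepsilon=S\chi$ for an independent $\chi\sim\mathcal N(0,3I)$. ∎

BHJ show that under Assumption B4′ their standard error is conservative for the conditional variance. Part (a) shows that this does not imply coverage, because the estimator need not be centered at $\beta$. Part (b) is the classical Gaussian errors-in-variables problem (Reiersøl 1950) placed at the shock level. Noise with a shift-share structure cannot be told apart from the confounder.

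## 3 A Leave-Out SSIV Framework

### 3.1 Local Proxy Noise and Consistency

Partition the observations into known clusters $c$, which may be singletons. Write $\ell\sim k$ if $\ell$ and $k$ are in the same cluster, and let $e_c=\sum_{\ell\in c}e_\ell$.

**Assumption 2** *(Local proxy noise).* $\mathcal G$ is generated by a $\sigma$-field $\mathcal I$, with respect to which $P$ is measurable, and by random elements $\zeta_c$ that are independent across clusters given $\mathcal I$. For $\ell\in c$, the pair $(\varepsilon_\ell,w_\ell)$ is a function of $\mathcal I$ and $\zeta_c$. Moreover, $\mathbb E[\xi_\ell\mid\mathcal I]=0$ and $\mathbb E[\xi_\ell^2\mid\mathcal I]\le B$.

We call a vector *local* if each entry is a function of $\mathcal I$ and its own cluster's $\zeta_c$. The residuals may be arbitrarily dependent through $\mathcal I$, which can include unobserved industry shocks. The substantive restriction is on $\xi$. In the tariff example, the part of the college share not explained by industry mix must be unrelated to the shares and to residuals in other clusters. It may affect local outcomes in any way.

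Call a non-random $L\times L$ matrix $A$ *leave-out* if $A_{\ell k}=0$ whenever $\ell\sim k$. Our estimator $(\hat\beta,\hat\gamma)$ solves

$$[z\ \ W]'A\,(y-\hat\beta x-W\hat\gamma)=0. \tag{2}$$

The SSIV estimator solves the same equations with $A=\operatorname{diag}(e)$. Define

$$\Gamma=W'AW,\qquad\hat\mu=(\Gamma')^{-1}W'A'z,\qquad\hat r=z-W\hat\mu,\qquad\hat\pi=\hat r'Ax.$$

Then $\hat r'AW=0$ and $\hat\beta=\hat r'Ay/\hat\pi$.

**Assumption 3** *(Relevance).* $\Gamma^{-1}$ and $1/\hat\pi$ exist with probability tending to one and are $O_p(1)$.

The condition on $\hat\pi$ is the usual first stage. The condition on $\Gamma$ asks that the controls be predictable from the controls in other clusters.

Sampling error is governed by a generalization of the Herfindahl index,

$$\rho(A)^2=\sup_f\ \mathbb E\Big[\|S'Af\|^2+\sum_c\Big(\sum_{\ell\in c}|(Af)_\ell|\Big)^2\Big], \tag{3}$$

where $f$ ranges over random vectors with $\mathbb E f_k^2\le1$ for all $k$.

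**Lemma 1.** Suppose Assumptions 1 and 2 hold, $A$ is leave-out, and $f$ is local with $\mathbb Ef_k^2\le1$ for all $k$. Then $\mathbb E[r'Af\mid\mathcal I]=0$ and $\mathbb E(r'Af)^2\le2B\rho(A)^2$.

*Proof.* See Appendix A.1.

**Proposition 2.** Suppose Assumptions 1–3 hold, $A$ is leave-out, and $W'A\varepsilon=O_p(1)$. Then $\hat\mu-\mu$ and $\hat\beta-\beta$ are $O_p(\rho(A))$. If $\xi=0$, then $A$ need not be leave-out and the sum over clusters may be dropped from (3).

*Proof.* By Lemma 1, $r'A\varepsilon$ and $r'AW$ are $O_p(\rho(A))$. The first claim follows from

$$\hat\mu-\mu=(\Gamma')^{-1}W'A'r,\qquad \hat\pi(\hat\beta-\beta)=r'A\varepsilon-(\hat\mu-\mu)'W'A\varepsilon.$$

If $\xi=0$, Assumption 1 gives $\mathbb E(r'Af)^2\le B\,\mathbb E\|S'Af\|^2$ for every $A$ and every $\mathcal G$-measurable $f$. This replaces Lemma 1. ∎

With $\xi=0$ and $A=\operatorname{diag}(e)$, the bound is $(\sum_ns_n^2)^{1/2}$. Proposition 2 thus contains BHJ's consistency theorem for a fixed number of predetermined controls.

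### 3.2 Weighting Matrices and Relevance

Our first choice of $A$ stays close to the SSIV estimator. Suppose clusters are singletons. Let $\Pi$ be the orthogonal projection on the columns of $S$, assume that all $\Pi_{\ell\ell}<1$, and set

$$A^{\rm proj}=\operatorname{diag}(e_\ell)-(I-\Pi)\operatorname{diag}\Big(\frac{e_\ell}{1-\Pi_{\ell\ell}}\Big).$$

This matrix has zero diagonal and satisfies $S'A^{\rm proj}=S'\operatorname{diag}(e)$. By the triangle inequality,

$$\rho(A^{\rm proj})^2\le\sum_ns_n^2+4\sum_\ell\frac{e_\ell^2}{(1-\Pi_{\ell\ell})^2}.$$

Equation (2) keeps $z$ as the instrument and instruments each control by its leave-one-out fitted value from a regression on the shares. If $W=SP$, the estimate is numerically the SSIV estimate.

Our second choice allows any clusters and any $N$:

$$A^{\rm sim}_{\ell k}=\mathbf 1[\ell\not\sim k]\sum_n\frac{e_\ell s_{\ell n}\,e_ks_{kn}}{s_n}.$$

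It corresponds to an $s_n$-weighted IV regression on exposure-weighted averages, like BHJ's shock-level regression, with within-cluster products deleted. This matrix satisfies

$$\sum_k|A_{\ell k}|\le e_\ell\quad\text{and}\quad\sum_k|A_{k\ell}|\le e_\ell\qquad\text{for all }\ell. \tag{4}$$

Condition (4) implies $W'A\varepsilon=O_p(1)$. By Minkowski's inequality it also implies

$$\rho(A)^2\le H\equiv\sum_ns_n^2+\sum_ce_c^2.$$

With singleton clusters and $\sum_ns_{\ell n}^2$ uniformly bounded away from zero, $H$ has the same order as $\sum_ns_n^2$, since $\sum_ns_n^2\ge\sum_\ell e_\ell^2\sum_ns_{\ell n}^2$. The rate is then the one available with observed confounders.

We verify relevance under a further assumption, which is also used for inference. Write $\sigma_n^2=\operatorname{Var}[g_n\mid\mathcal I]$.

**Assumption 4** *(Independence and moments).* Given $\mathcal I$, the $g_n$ and the $\zeta_c$ are all mutually independent. The eighth moments of $g_n$, $\varepsilon_\ell$, and $w_\ell$ and the fourth moments of $x_\ell$ are at most $B$.

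**Proposition 3.** Let $A=A^{\rm sim}$. Suppose that Assumptions 1, 2, and 4 hold, that $H\to0$, that $\sum_ns_{\ell n}=1$ for all $\ell$, and that:

(i) $\sum_{\ell,n}e_\ell s_{\ell n}^2$ is bounded away from zero, and for each $n$ no cluster contributes more than a fixed fraction $\theta<1$ of $\sum_\ell e_\ell s_{\ell n}^2$;

(ii) $x_\ell=\sum_ns_{\ell n}\pi_{\ell n}g_n+\eta_\ell$, where $\eta$ is local, the $\pi_{\ell n}$ are $\mathcal I$-measurable and uniformly bounded, and all $\pi_{\ell n}\sigma_n^2$ exceed a positive constant;

(iii) $\mathbb E[U\mid\mathcal I]=0$ and $p_n=(1,\tilde p_n')'$, where the $\tilde p_n$ are iid from a fixed distribution with non-singular variance and finite fourth moments.

Then Assumption 3 holds and $\hat\beta-\beta=O_p(\sqrt H)$.

*Proof.* See Appendix A.3.

The first half of (i) is BHJ's condition that regions specialize. The second half rules out industries located almost entirely in one cluster.

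## 4 A Necessary and Sufficient Condition for Consistency

We next ask how much common exposure any estimator needs. For this we use a benchmark class $\mathcal P(S)$ with singleton clusters. Fix $B\ge12K^2$. The class consists of all distributions satisfying Assumptions 1 and 2 and the following conditions:

- The $p_n$ are independent and mean-zero, with $\mathbb E\|p_n\|^4\le B$ and a common variance matrix whose eigenvalues lie in $[1/2,2]$.
- Given $\mathcal I$, the $g_n$ and $\zeta_\ell$ are mutually independent, $\sigma_n^2$ equals a constant $\sigma^2\in[1/2,2]$, and $\mathbb E[\tilde g_n^4\mid\mathcal I]\le B$.
- $\mathbb E[u_\ell\mid\mathcal I]=0$ and $\mathbb E[\|u_\ell\|^2\mid\mathcal I]\le B$.
- $x=\pi z+\eta$ for a constant $\pi\in[1/2,2]$ and a local $\eta$.
- $\mathbb E\varepsilon_\ell^4\le B$, $\mathbb E\eta_\ell^4\le B$, $\|\mu\|\le2$, and $|\beta|\le1$.

Let $\Sigma=I+SS'$. Let $\mathcal A$ be the set of zero-diagonal matrices with $\operatorname{tr}(ASS')=1$, and write $A_{\cdot k}$ for the $k$th column of $A$. With $\inf\emptyset=\infty$, define

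$$\delta(S)=\min\Big\{1,\ \inf_{A\in\mathcal A}\|\Sigma^{1/2}A\Sigma^{1/2}\|_F\Big\},\qquad\kappa(A)=\sum_k\|S'A_{\cdot k}\|,$$

$$R(S)=\min\Big\{1,\ \inf_{A\in\mathcal A}\big[\rho(A)+\delta(S)\,\kappa(A)\big]\Big\}.$$

Here $\rho(A)$ measures sampling error when $\mu$ is known. The factor $\delta(S)$ measures the error in estimating $\mu$, and $\kappa(A)$ measures how that error passes through to $\beta$. Both infima are convex programs that involve only the shares.

**Proposition 4.** There are constants $0<C_1<C_2$, depending only on $K$ and $B$, such that for all $L$, $N$, and $S$,

$$C_1R(S)\ \le\ \inf_{\tilde\beta}\ \sup_{\mathcal P(S)}\mathbb E|\tilde\beta-\beta|\ \le\ C_2R(S),$$

where the infimum is over all estimators. Along a sequence of share matrices, an estimator that is consistent uniformly over $\mathcal P(S)$ exists if and only if $R(S)\to0$.

*Proof.* See Appendix A.4.

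Three cases illustrate the condition.

*No common exposure.* If no two observations are exposed to the same shock, then $SS'$ is diagonal, $\mathcal A$ is empty, and $R(S)=1$. No estimator is uniformly consistent, however small the Herfindahl index.

*Substantial common exposure.* Let $\omega=\operatorname{tr}(A^{\rm sim}SS')\le1$, and suppose $\omega>0$. For $A=A^{\rm sim}/\omega$ we have $\rho(A)\le\sqrt H/\omega$ and $\kappa(A)\le1/\omega$. Taking $f\sim\mathcal N(0,\Sigma/2)$ in (3) gives $\delta(S)\le\sqrt2\rho(A)$.

In the other direction, taking $f\sim\mathcal N(0,SS')$ gives, for every $A$,

$$\|S'AS\|_F\le\rho(A). \tag{5}$$

For $A\in\mathcal A$ we also have $1=\operatorname{tr}(S'AS)\le\operatorname{rank}(S)^{1/2}\|S'AS\|_F$. Hence

$$\min(L,N)^{-1/2}\le R(S)\le3\sqrt H/\omega^2.$$

The rate $\sqrt H$ is therefore optimal when $\omega$ is bounded away from zero and $H$ is of order $1/\min(L,N)$.

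*Weak common exposure.* Let $N=L$ be even and pair the regions. Region $k$ has share $1-\lambda$ in its own industry and share $\lambda\in(0,1/4]$ in that of its partner $k^*$. With equal weights, BHJ's conditions on the shares hold for every $\lambda$.

Put $\bar\lambda=2\lambda(1-\lambda)$. Any $A\in\mathcal A$ has $\sum_kA_{k^*k}=1/\bar\lambda$, so $\|A\|_F\ge1/(\bar\lambda\sqrt L)$. The singular values of $S$ lie in $[1/2,1]$, so $\kappa(A)\ge1/(2\bar\lambda)$ and $I\preceq\Sigma\preceq2I$. The matrix with $A_{k^*k}=1/(\bar\lambda L)$ and zeros elsewhere attains both lower bounds up to a factor of two, and has $\rho(A)\le\sqrt2/(\bar\lambda\sqrt L)$. Thus

$$R(S)\asymp\min\Big\{1,\ \frac1{\lambda^2\sqrt L}\Big\}.$$

Uniformly consistent estimation is possible exactly when $\lambda L^{1/4}\to\infty$.

## 5 Exposure-Robust Inference

Let $A$ be any leave-out matrix satisfying (4). Every leave-out matrix can be brought to this form by rescaling it and redefining $e_\ell$ in proportion to its absolute row and column sums, dropping any observations and shocks with zero weight.

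Define $\gamma=\mathbb E[\Gamma\mid\mathcal I]^{-1}\mathbb E[W'A\varepsilon\mid\mathcal I]$, or $\gamma=0$ if the inverse does not exist. Let $v=\varepsilon-W\gamma$. The leading term of $\hat\pi(\hat\beta-\beta)$ is $r'Av$, which has conditional variance

$$V=\sum_{\ell,j,\ell',k}A_{\ell j}A_{\ell'k}\,\mathbb E[r_\ell r_{\ell'}v_jv_k\mid\mathcal I].$$

Proxy noise contributes only through the quadruples in

$$\mathcal T=\{(\ell,j,\ell',k):\ \ell\sim\ell',\ \text{ or both }\ell\sim k\text{ and }\ell'\sim j\}.$$

These terms can be replaced by their sample analogs. The other terms sum to $\sum_n\sigma_n^2\,\mathbb E[v'Q^nv\mid\mathcal I]$, where

$$Q^n_{jk}=\sum_{\ell,\ell':\ (\ell,j,\ell',k)\notin\mathcal T}A_{\ell j}A_{\ell'k}s_{\ell n}s_{\ell'n}.$$

The difficulty is that $\tilde g_n$ cannot be computed, because $p_n$ is unobserved. However, (1) implies $\mathbb E[g_nr_i\mid\mathcal I]=s_{in}\sigma_n^2$. Multiplying the raw shock by the residualized instrument of an exposed observation therefore recovers the shock's variance, with no estimate of its mean and no inversion of $S$. We use observations outside the clusters of $j$ and $k$:

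$$\hat\sigma^2_{n,jk}=g_n\,\frac{\sum_{i\not\sim j,\ i\not\sim k}e_is_{in}\hat r_i}{\sum_{i\not\sim j,\ i\not\sim k}e_is_{in}^2}.$$

Let $m_n$ be the smallest value of this denominator over $(j,k)$. Choose a non-random set $\mathcal M$ of shocks with $m_n>0$, which may be empty. Shocks outside $\mathcal M$ are treated conservatively. With $\hat v=y-\hat\beta x-W\hat\gamma$ and $a_+=\max(a,0)$, define

$$\hat V=\sum_{\mathcal T}A_{\ell j}A_{\ell'k}\hat r_\ell\hat r_{\ell'}\hat v_j\hat v_k+\sum_{n\in\mathcal M}\sum_{j,k}Q^n_{jk}\hat v_j\hat v_k\hat\sigma^2_{n,jk}+\sum_{n\notin\mathcal M}g_n^2(\hat v'Q^n\hat v)_+. \tag{6}$$

The confidence interval is

$$\hat\beta\pm\Phi^{-1}(1-\alpha/2)\,\frac{\hat V_+^{1/2}}{|\hat\pi|}. \tag{7}$$

Its accuracy depends on the largest individual weight,

$$b=\max\Big\{\max_ns_n,\ \max_ce_c,\ \max_{n\in\mathcal M}\frac{s_n^2}{m_n}\Big\}.$$

**Proposition 5.** Suppose Assumptions 1–4 hold, $A$ is leave-out and satisfies (4), $H\to0$, and $b\sqrt H/V\xrightarrow{p}0$. Then

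$$\hat\pi(\hat\beta-\beta)/\sqrt V\xrightarrow{d}\mathcal N(0,1).$$

The interval (7) has length $O_p(\sqrt H)$ and asymptotic coverage at least $1-\alpha$. If also $\sum_{n\notin\mathcal M}s_n^2/V\xrightarrow{p}0$, then $\hat V/V\xrightarrow{p}1$ and the coverage converges to $1-\alpha$.

*Proof.* See Appendix A.5.

When $V$ is of order $H$, the condition on $b$ is $b^2/H\to0$. With $\mathcal M$ empty, this says that no shock or cluster dominates $H$, in parallel with BHJ's Assumption B5. If $m_n/s_n$ is uniformly bounded away from zero, one can place all shocks in $\mathcal M$ and obtain exact asymptotic coverage under the same condition.

In the design of Proposition 1(a), Proposition 3 applies and $v=-u$. The quantities $V$, $H$, and $b$ are all of order $1/N$ with every shock in $\mathcal M$. The coverage of (7) therefore tends to $1-\alpha$ in a design where that of the existing intervals tends to zero.

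## 6 Conclusion

Shock-based identification does not require the shock confounders to be observed. Regional proxies can take their place if the proxy noise is local and observations in different clusters have enough shocks in common. Under the relevance and regularity conditions above, a leave-out regression is consistent and supports asymptotically exact inference. In the benchmark model, $R(S)$ determines how much common exposure is enough.

Our inference result uses eight moments, where BHJ use slightly more than four, and it requires the controls to be strongly predictable across clusters. Weakly predictable controls, growing numbers of controls, and controls affected by the shocks remain to be studied.

## Appendix: Proofs

### A.1 Lemma 1

By (1), $r'Af=\tilde g'S'Af+\xi'Af$. Given $\mathcal G$, the first term has mean zero and second moment at most $B\|S'Af\|^2$. It is uncorrelated with the second term, which is $\mathcal G$-measurable.

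Write $\xi'Af=\sum_cT_c$ with $T_c=\sum_{\ell\in c}\xi_\ell(Af)_\ell$. Since $A$ is leave-out, $(Af)_\ell$ does not involve $\zeta_c$ for $\ell\in c$. Given $\mathcal I$ and the other clusters, $T_c$ therefore has mean zero and second moment at most $B(\sum_{\ell\in c}|(Af)_\ell|)^2$.

For $d\ne c$, let

$$T_{cd}=\sum_{\ell\in c,\,k\in d}\xi_\ell A_{\ell k}\big(f_k-\mathbb E[f_k\mid\mathcal I]\big).$$

These are orthogonal components of $T_c$, so $\sum_d\mathbb ET_{cd}^2\le\mathbb ET_c^2$. The difference $T_c-T_{cd}$ does not involve $\zeta_d$, and $T_d-T_{dc}$ does not involve $\zeta_c$. Integrating over these two clusters in turn gives

$$\mathbb E[T_cT_d]=\mathbb E[T_{cd}T_{dc}]\le\tfrac12\big(\mathbb ET_{cd}^2+\mathbb ET_{dc}^2\big).$$

Hence $\mathbb E(\xi'Af)^2\le2\sum_c\mathbb ET_c^2$, and the claim follows from (3). ∎

### A.2 An Auxiliary Lemma

Let $X_1,X_2,\dots$ be finitely many random elements that are independent given $\mathcal I$. Consider a finite sum $Y=\sum_ta_tY_t$. The $a_t$ are non-random, and $Y_t$ is a function of $\mathcal I$ and $(X_q)_{q\in D_t}$ for a non-random set $D_t$. Call $J_q=\sum_{t:\,q\in D_t}|a_t|$ the *influence* of $X_q$, and $\sum_t|a_t|$ the *mass* of the sum.

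**Lemma 2.**

(a) If the $\mathbb EY_t^2$ are uniformly bounded, then $\mathbb E(Y-\mathbb E[Y\mid\mathcal I])^2\le C\sum_qJ_q^2$.

(b) Suppose the $\mathbb EY_t^4$ are uniformly bounded and $|D_t|\le2$. Let $V_Y=\operatorname{Var}[Y\mid\mathcal I]$ and $\bar J=\max_qJ_q$. If $\bar J(\sum_qJ_q^2)^{1/2}/V_Y\xrightarrow{p}0$, then $(Y-\mathbb E[Y\mid\mathcal I])/\sqrt{V_Y}\xrightarrow{d}\mathcal N(0,1)$.

*Proof.* Let $Y_{tq}=\mathbb E[Y_t\mid\mathcal I,X_{\le q}]-\mathbb E[Y_t\mid\mathcal I,X_{<q}]$. By independence, $Y_{tq}$ depends only on $\mathcal I$ and the variables indexed by $D_t$, and it vanishes if $q\notin D_t$. The martingale differences $\Delta_q=\sum_ta_tY_{tq}$ sum to $Y-\mathbb E[Y\mid\mathcal I]$. Minkowski's inequality gives $\mathbb E\Delta_q^2\le CJ_q^2$. This proves (a), which is a standard bound of Efron–Stein type.

For (b), we similarly have $\mathbb E\Delta_q^4\le CJ_q^4$. The sum

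$$\sum_q\Delta_q^2=\sum_q\ \sum_{t,t':\ q\in D_t\cap D_{t'}}a_ta_{t'}Y_{tq}Y_{t'q}$$

has the form considered in (a), with conditional mean $V_Y$. The influence of $X_{q'}$ on it is at most

$$2\sum_{t:\,q'\in D_t}|a_t|\sum_{q\in D_t}J_q\le4\bar JJ_{q'}.$$

It follows that

$$\Theta=\mathbb E\Big[\sum_q\Delta_q^4+\Big(\sum_q\Delta_q^2-V_Y\Big)^2\ \Big|\ \mathcal I\Big]$$

has expectation at most $C\bar J^2\sum_qJ_q^2$. Hence $\Theta/V_Y^2\xrightarrow{p}0$.

The martingale inequality of Heyde and Brown (1970), applied given $\mathcal I$, bounds the Kolmogorov distance between the law of $\sum_q\Delta_q/\sqrt{V_Y}$ and $\mathcal N(0,1)$ by a universal constant times $(\Theta/V_Y^2)^{1/5}$. Bounded convergence completes the proof. ∎

Under Assumption 4 we apply the lemma with the $g_n$ and $\zeta_c$ as the $X_q$. We expand $r_\ell=\sum_ns_{\ell n}\tilde g_n+\xi_\ell$, a sum of mass at most two. The $\tilde g_n$ have bounded eighth moments by Jensen's inequality, and so do the $\xi_\ell$ by (1).

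### A.3 Proposition 3

Let $t_{cn}=\sum_{\ell\in c}e_\ell s_{\ell n}^2$ and $t_n=\sum_ct_{cn}$. All terms of $\omega=\operatorname{tr}(A^{\rm sim}SS')$ are non-negative. Keeping those with equal shock indices, and then using (i) and the Cauchy–Schwarz inequality, gives

$$\omega\ge\sum_n\frac{t_n^2-\sum_ct_{cn}^2}{s_n}\ge(1-\theta)\sum_n\frac{t_n^2}{s_n}\ge(1-\theta)\Big(\sum_nt_n\Big)^2.$$

Thus $\omega$ is bounded away from zero.

By (4), cluster $c$ has influence at most $2e_c$ on each entry of $\Gamma$. Lemma 2(a) and the leave-out property give $\Gamma=P'S'ASP+O_p(\sqrt H)$.

After a fixed invertible linear transformation of $p_n$, we may assume $\mathbb E\tilde p_n=0$. Apply Lemma 2(a) unconditionally to $P'S'ASP$, with the $p_n$ as the independent elements and influences at most $2s_n$. This gives

$$\Gamma=\operatorname{diag}\big(\mathbf 1'A\mathbf 1,\ \omega\operatorname{Var}[\tilde p_n]\big)+O_p(\sqrt H).$$

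Since $\mathbf 1'A\mathbf 1\ge\omega$, we have $\Gamma^{-1}=O_p(1)$. Lemma 1 then gives $\hat\mu-\mu=O_p(\sqrt H)$. As $W'Ax=O_p(1)$ by (4), it follows that $\hat\pi=r'Ax+o_p(1)$.

Expand $r$ by (1) and $x$ by (ii). The influences on $r'Ax$ are at most $Cs_n$ and $Ce_c$, so

$$r'Ax=\sum_{\ell,k}A_{\ell k}\sum_ns_{\ell n}s_{kn}\pi_{kn}\sigma_n^2+O_p(\sqrt H).$$

The leading term is at least a positive constant times $\omega$. This proves Assumption 3, and Proposition 2 gives the rate. ∎

### A.4 Proposition 4

Write $G=SS'$, $\delta=\delta(S)$, and $R=R(S)$. With singleton clusters,

$$\rho(A)=\sup_F\|\Sigma^{1/2}AF\|_F,$$

where $F$ ranges over $L\times L$ matrices with rows of norm at most one. Indeed, $FF'$ then ranges over the second-moment matrices allowed in (3).

#### Upper bound

If $R=1$, use $\tilde\beta=0$. Otherwise let $A_0$ and $A$ attain the infima defining $\delta$ and $R$. Choose

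$$\tilde\mu\in\arg\min_{\|m\|\le2}\|W'A_0'(z-Wm)\|,\qquad\tilde r=z-W\tilde\mu,\qquad\tilde\beta\in\arg\min_{|t|\le1}|\tilde r'A(y-tx)|.$$

We use the following elementary fact. If the pairs $(a_i,a_i^*)$ are independent and mean-zero with bounded fourth moments, then $\operatorname{Var}[a'Ma^*]\le C\|M\|_F^2$. Bounded second moments suffice if $M$ has zero diagonal.

*Estimation of $\mu$.* We have $\mathbb E[W'A_0W]=\operatorname{Var}[p_n]$. Expand $W=SP+U$ and $r=S\tilde g-U\mu$. Apply the fact above to the terms quadratic in $P$ and, given $\mathcal I$, to those quadratic in $U$. The remaining terms are linear in $U$ given $\mathcal I$, or in $\tilde g$ given $\mathcal G$. It follows that the entries of $W'A_0W-\operatorname{Var}[p_n]$ and of $W'A_0'r$ have second moments at most

$$C\big(\|S'A_0S\|_F^2+\|S'A_0\|_F^2+\|A_0S\|_F^2+\|A_0\|_F^2\big)=C\|\Sigma^{1/2}A_0\Sigma^{1/2}\|_F^2.$$

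Optimality of $\tilde\mu$ and the bound $\|\tilde\mu-\mu\|\le4$ imply

$$\tfrac12\|\tilde\mu-\mu\|\le2\|W'A_0'r\|+4\big\|W'A_0W-\operatorname{Var}[p_n]\big\|.$$

Together with $\|\tilde\mu-\mu\|\le4$, this gives $\mathbb E\|\tilde\mu-\mu\|^2\le C\delta^2$.

*Estimation of $\beta$.* In the same way,

$$\pi\sigma^2|\tilde\beta-\beta|\le2|\tilde r'A\varepsilon|+2|\tilde r'Ax-\pi\sigma^2|. \tag{8}$$

For $f\in\{\varepsilon,x\}$, decompose

$$\tilde r'Af=\tilde g'S'Af-\tilde\mu'U'Af-(\tilde\mu-\mu)'P'S'Af.$$

For $f=\varepsilon$, the first term has $L^2$ norm at most $C\rho(A)$. For $f=x$, it equals $\pi\tilde g'S'AS\tilde g+\tilde g'S'A(\pi SP\mu+\eta)$. This has mean $\pi\sigma^2$ and, by (5), standard deviation at most $C\rho(A)$.

For the second term, apply the argument for $\xi'Af$ in Appendix A.1 to each column of $U$, with $g$ added to $\mathcal I$. Since $\|\tilde\mu\|\le2$, this term has $L^2$ norm at most $C\rho(A)$.

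For the third term, independence of the $p_n$ gives $\mathbb E\|P'S'A_{\cdot k}\|^4\le C\|S'A_{\cdot k}\|^4$. The $f_k$ have bounded fourth moments. Hölder's inequality and summation over $k$ bound the expected absolute value of this term by $C\delta\kappa(A)$.

Substituting in (8) gives $\mathbb E|\tilde\beta-\beta|\le CR$.

#### Lower bound

We construct two members of $\mathcal P(S)$ with $x=z$ whose laws are close and whose values of $\beta$ differ by a constant multiple of $R$. It suffices to take $K=1$. Further coordinates of $p_n$ and $u_\ell$ can be made independent standard normal, with zero coefficients in $\mu$.

*Step 1: duality.* Let $\mathcal K$ be a compact convex set of matrices with support function $h$. If $t\operatorname{tr}(AG)\le h(A)$ for every zero-diagonal $A$, then $tG$ is an element of $\mathcal K$ plus a diagonal matrix. Otherwise some matrix would strictly separate $tG$ from the closed convex set of such sums. That matrix must have zero diagonal, which contradicts the inequality.

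Apply this with $t=\delta$ and $\mathcal K=\{\Sigma^{1/2}Z\Sigma^{1/2}:\|Z\|_F\le1\}$. We obtain

$$\delta G=D_0+\Sigma^{1/2}Z_0\Sigma^{1/2},\qquad\|Z_0\|_F\le1, \tag{9}$$

with $D_0$ diagonal.

Next, $\rho$ is the support function of the set of matrices $\Sigma^{1/2}ZF'$, where $Z$ and $F$ are $L\times L$, $\|Z\|_F\le1$, and $F$ has rows of norm at most one. This set is compact. It is also convex. A convex combination is represented by concatenating the factors, scaled by the square roots of the weights, and the number of columns can then be reduced to $L$ by projecting on the row space of the concatenated $F$.

Likewise, $\kappa$ is the support function of the set of matrices $SM'$, where $M$ is $L\times N$ with rows of norm at most one. Taking $t=R$ and $h=\rho+\delta\kappa$ gives

$$RG=D+\Sigma^{1/2}ZF'+\delta SM' \tag{10}$$

for such $Z$, $F$, and $M$ and a diagonal $D$. Since $G_{\ell\ell}\le1$ and $\Sigma_{\ell\ell}\le2$, the diagonals of (9) and (10) show that the entries of $D_0$ and $D$ are at most 3 and 4 in absolute value.

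*Step 2: shocks and proxies.* Fix $\tau=1/20$. In both models $p$, $\tilde g$, and $u$ are independent mean-zero Gaussian vectors. In model 0 they are standard and $\mu_0=1$. In model 1,

$$\operatorname{Var}[p]=(1+\tau\delta)I,\qquad\mu_1=\frac1{1+\tau\delta},\qquad\sigma_1^2=2-\mu_1,\qquad\operatorname{Var}[u]=\Omega\equiv I-\tau D_0.$$

Both models have $\operatorname{Var}[g]=2I$ and $\operatorname{Cov}[w,g]=S$. The variance of $w$ given $g$ is $I+G/2\succeq\Sigma/2$ in model 0. By (9), model 1 adds $\tau\Sigma^{1/2}Z_0\Sigma^{1/2}$ to it. After standardization, this change has Frobenius norm at most $2\tau$.

Since $t-\log(1+t)\le t^2$ for $|t|\le1/2$, the Kullback–Leibler divergence of model 1 from model 0 for $(g,w)$ is at most $2\tau^2$. We also have $\operatorname{Var}_1[(g,w)]\preceq2\operatorname{Var}_0[(g,w)]$.

*Step 3: a linear identity.* Let $\hat p_j=\mathbb E_j[p\mid g,w]$, viewed as a linear function of $(g,w)$. In particular, $\hat p_0=\Lambda(g+S'w)$ with $\Lambda=(2I+S'S)^{-1}$.

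Let $r_1=z-\mu_1w$. In model 1 it equals $S\tilde g-\mu_1u$, so

$$\operatorname{Cov}_1[r_1,g]=\sigma_1^2S,\qquad\operatorname{Cov}_1[r_1,w]=-\mu_1\Omega,\qquad\operatorname{Var}_1[r_1]=\sigma_1^2G+\mu_1^2\Omega\succeq\Sigma/2.$$

Using $\sigma_1^2-\mu_1=2\tau\delta\mu_1$ and (9),

$$\operatorname{Cov}_1[r_1,\hat p_0]=\tau\mu_1(2\delta S+D_0S)\Lambda=\tau\mu_1(\delta S-\Sigma^{1/2}Z_1),\qquad Z_1=Z_0\Sigma^{1/2}S\Lambda.$$

The squared singular values of $\Sigma^{1/2}S\Lambda$ have the form $t(1+t)/(2+t)^2\le1$ with $t\ge0$. Hence $\|Z_1\|_F\le1$.

Define

$$\beta_1=\frac{\tau\mu_1R}{\sigma_1^2},\qquad D_1=\tau\Omega^{-1}D,\qquad f=M\hat p_0-\beta_1z-D_1w.$$

Let $\bar Z=[Z\ \ Z_1]$ and $\bar F=[F\ \ M]$. By (10),

$$\operatorname{Cov}_1[r_1,f]=\tau\mu_1\big(\delta SM'-\Sigma^{1/2}Z_1M'-RG+D\big)=-\tau\mu_1\Sigma^{1/2}\bar Z\bar F'.$$

In model 1, $r_1$ is a function of $(g,w)$ and is independent of $p$, so it is uncorrelated with $\hat p_1$. Moreover, $\operatorname{Var}_1[\hat p_1]\succeq\operatorname{Var}_1[\mathbb E_1[p\mid g]]=I/2$. Thus $(r_1,\hat p_1)$ is an invertible linear transformation of $(g,w)$. Regressing $f$ on it gives, for some matrix $M_1$, the exact identity

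$$f=M_1\hat p_1-\bar F\psi,\qquad\psi=\tau\mu_1\bar Z'\Sigma^{1/2}\operatorname{Var}_1[r_1]^{-1}r_1. \tag{11}$$

Here $\mathbb E_1\|\psi\|^2\le2\tau^2\|\bar Z\|_F^2\le4\tau^2$.

The squared norm of row $k$ of $M_1$ is at most $2\operatorname{Var}_1[f_k]$. This is bounded by a universal constant, because $\operatorname{Var}_1[\hat p_0]\preceq2\operatorname{Var}_0[\hat p_0]\preceq2I$ and $\beta_1$ and $D_1$ are bounded.

*Step 4: outcomes.* Draw $\chi_j\sim\mathcal N(0,\operatorname{Var}_j[p\mid g,w])$ for $j=0,1$ and $\chi\sim\mathcal N(0,I_{L+N})$, independently of each other and of everything else. Complete the models as follows:

$$\begin{aligned}
\text{model 0:}\quad&\beta=0,&\varepsilon&=Mp+M_1\chi_1+\bar F\chi;\\
\text{model 1:}\quad&\beta=\beta_1,&\varepsilon&=M_1p+D_1w+M\chi_0+\bar F\chi.
\end{aligned}$$

Take $\mathcal I=\sigma(p,\chi,\chi_0,\chi_1)$ and $\zeta_\ell=u_\ell$. The residuals are local because $D_1$ is diagonal. They are Gaussian with universally bounded variances. After multiplying $y$, and hence $\varepsilon$ and $\beta$, by a universal constant $a\in(0,1]$, both models belong to $\mathcal P(S)$.

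Before this rescaling, the law of $y$ given $(g,w)$ in model 0 is that of

$$M\hat p_0+M\chi_0+M_1\chi_1+\bar F\chi.$$

By (11), its law in model 1 is the same with $\chi+\psi$ in place of $\chi$. The conditional divergence is therefore at most $\|\psi\|^2/2$, and the total divergence is at most $4\tau^2$. By Pinsker's inequality, the total variation distance is below $1/2$.

For any estimator it follows that

$$\mathbb E_0|\tilde\beta|+\mathbb E_1|\tilde\beta-a\beta_1|\ge a\beta_1/2\ge a\tau R/4.$$

This proves the lower bound. Finally, estimators can be truncated to $[-1,1]$, so a uniformly consistent estimator exists exactly when the minimax risk tends to zero. ∎

### A.5 Proposition 5

*Step 1: expansion.* By (4) and Proposition 2, $\hat\mu-\mu$ and $\hat\beta-\beta$ are $O_p(\sqrt H)$. By Lemma 2(a), $\Gamma-\mathbb E[\Gamma\mid\mathcal I]=O_p(\sqrt H)$. With Assumption 3, this shows that $\mathbb E[\Gamma\mid\mathcal I]$ is invertible with probability tending to one and that $\gamma=O_p(1)$.

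The vector $v/(1+\|\gamma\|)$ is local and has bounded eighth moments. All applications of the lemmas below are to this rescaled vector. The factor $1+\|\gamma\|$ is $\mathcal I$-measurable and $O_p(1)$, so it changes neither stochastic orders nor standardized statistics.

On the event of invertibility, $\mathbb E[W'Av\mid\mathcal I]=0$. Lemma 2(a) gives $W'Av=O_p(\sqrt H)$, and hence

$$\hat\gamma-\gamma=\Gamma^{-1}W'A\big(v-(\hat\beta-\beta)x\big)=O_p(\sqrt H).$$

Since $\hat r'AW=0$,

$$\hat\pi(\hat\beta-\beta)=\hat r'Av=r'Av-(\hat\mu-\mu)'W'Av=r'Av+O_p(H).$$

The remainder is $o_p(\sqrt V)$, because $H\le2b$ implies $H^2/V\le2\sqrt H\cdot b\sqrt H/V$.

*Step 2: normality.* By Lemma 1, $r'Av$ has conditional mean zero. Each term in its expansion involves two of the independent elements and has a bounded fourth moment. By (4), shock $n$ has influence at most $s_n$ and cluster $c$ has influence at most $3e_c$. Lemma 2 gives $V=O_p(H)$ and $r'Av/\sqrt V\xrightarrow{d}\mathcal N(0,1)$.

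*Step 3: an unbiased version of the variance estimator.* Consider $(\ell,j,\ell',k)\notin\mathcal T$ with $A_{\ell j}A_{\ell'k}\ne0$. One of $\ell$ and $\ell'$ shares its cluster with none of the other three indices. Hence $\mathbb E[\xi_\ell\xi_{\ell'}v_jv_k\mid\mathcal I]=0$, and by Assumption 4,

$$\mathbb E[r_\ell r_{\ell'}v_jv_k\mid\mathcal I]=\sum_ns_{\ell n}s_{\ell'n}\sigma_n^2\,\mathbb E[v_jv_k\mid\mathcal I]. \tag{12}$$

Similarly, if $i\not\sim j$ and $i\not\sim k$,

$$\mathbb E[g_nr_iv_jv_k\mid\mathcal I]=s_{in}\sigma_n^2\,\mathbb E[v_jv_k\mid\mathcal I]. \tag{13}$$

Let $\phi_n=\sigma_n^2/\mathbb E[g_n^2\mid\mathcal I]\in[0,1]$, with $0/0=0$. Define $V^\circ(\hat r,\hat v)$ as in (6), with the last sum replaced by $\sum_{n\notin\mathcal M}\phi_ng_n^2\,\hat v'Q^n\hat v$. Equations (12) and (13) give $\mathbb E[V^\circ(r,v)\mid\mathcal I]=V$. Since $\sum_{j,k}|Q^n_{jk}|\le s_n^2$, we also have

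$$0\le\hat V-V^\circ(\hat r,\hat v)\le\sum_{n\notin\mathcal M}g_n^2|\hat v'Q^n\hat v|=O_p\Big(\sum_{n\notin\mathcal M}s_n^2\Big). \tag{14}$$

*Step 4: concentration.* We show that each of the three sums in $V^\circ(r,v)$ has mass at most $Cb$ and influences at most $Cbs_n$ and $Cbe_c$.

In the first sum, membership in $\mathcal T$ requires $\ell'\sim\ell$ or $\ell'\sim j$. For fixed $(\ell,j)$, the admissible $|A_{\ell'k}|$ therefore sum to at most $2b$. The same holds with the two pairs exchanged. The mass and influences are thus at most $Cb$ times those of $r'Av$.

In the second sum, expand $Q^n_{jk}$. The term indexed by $(n,\ell,j,\ell',k,i)$ is $g_nr_iv_jv_k$ times a coefficient of absolute value at most

$$\big(|A_{\ell j}|s_{\ell n}\big)\big(|A_{\ell'k}|s_{\ell'n}\big)\big(e_is_{in}\big)/m_n.$$

Each factor in parentheses sums to at most $s_n$ over its observation indices. Summing out any two of them leaves the third multiplied by at most $s_n^2/m_n\le b$. After expanding $r_i$, the influences are bounded as follows:

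- Cluster $c$ has influence at most $2b\sum_n\sum_\ell\sum_{j\in c}|A_{\ell j}|s_{\ell n}\le2be_c$ through $v_j$, and likewise through $v_k$.
- Cluster $c$ has influence at most $b\sum_n\sum_{i\in c}e_is_{in}\le be_c$ through $\xi_i$.
- Shock $n$ has influence at most $2bs_n$ through the factor $g_n$.
- Shock $n'$ has influence at most $b\sum_n\sum_ie_is_{in}s_{in'}\le bs_{n'}$ through $r_i$.

The mass is at most $2b\sum_ns_n\le2b$.

In the third sum, absorb $\phi_n$ into the random term. Only the first two factors in parentheses appear, and summing out one leaves the other multiplied by at most $s_n\le b$. The same bounds follow.

Every term is a product of four variables with bounded eighth moments. Lemma 2(a) therefore gives $V^\circ(r,v)=V+O_p(b\sqrt H)$.

*Step 5: estimated residuals.* Substitute

$$\hat r=r-W(\hat\mu-\mu),\qquad\hat v=v-x(\hat\beta-\beta)-W(\hat\gamma-\gamma).$$

The difference $V^\circ(\hat r,\hat v)-V^\circ(r,v)$ is a polynomial of degree at most four in the three estimation errors, with no constant term. Each coefficient is a sum of mass at most $Cb$ whose terms are products of four variables with bounded fourth moments, so it is $O_p(b)$. The difference is therefore $O_p(b\sqrt H)$.

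It follows that $V^\circ(\hat r,\hat v)/V\xrightarrow{p}1$. By (14), $\hat V\ge V(1+o_p(1))$ and $\hat V=O_p(H)$. Under the additional condition, (14) also gives $\hat V/V\xrightarrow{p}1$. Together with Steps 1 and 2, these statements prove the claims about length and coverage. ∎
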